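# Sharp Iteration Bounds for Trust Region Methods with the Conjugate Gradient Path on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of the nonmonotone trust region method of Xiao and Zhou with the conjugate gradient path, for a strictly convex quadratic with exact derivatives and the radius at its cap. In the Euclidean norm, the count is determined up to absolute constant factors for every instance, and it is at most three times the count for exact trust region steps. In the maximum norm no such comparison holds. For large dimension $n$ and condition number $\kappa$, and a minimizer at least two radii away, the worst ratio of the two counts has exact order $\sqrt{n\min\{n,\log\kappa\}}$. We also find the greatest Euclidean length of a conjugate gradient path relative to the Newton step: its square is within 3 of $n\tanh\frac{\log\kappa}{2n}$.

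*AMS Subject Classifications:* 65K05, 65F10

*Key words:* Trust region, curvilinear path, conjugate gradients, lower bound, path length.

## 1. Introduction

We study the problem

$$(P)\qquad \min f(x)=\tfrac12(x-x^*)^TB(x-x^*),\qquad x\in R^n,$$

where $B$ is symmetric positive definite with condition number at most $\kappa$.

Following Bulteau and Vial [1], Xiao and Zhou [12] minimize a quadratic model along a curve inside a trust region. Their method uses a nonmonotone acceptance test, allows an arbitrary norm, and caps the radius. The curve they implement is the conjugate gradient (CG) path of Steihaug [10] and Toint [11]. They analyze convergence but give no bound on the number of iterations. On $(P)$ the model is exact and every step is accepted, so a lower bound for $(P)$ is a cost of the path that no acceptance test can remove.

Suppose that $x^*$ lies $r$ radii from the starting point. At least $r$ iterations are needed, and steps along the Newton direction take $\lceil r\rceil$. In the Euclidean norm, Yuan [13] proved that one truncated CG step obtains half of the optimal model decrease. With the monotonicity of the CG error [5], this gives $O(r\log(\kappa r))$ iterations for $r\ge2$. There is also a bound $\lceil r^2\rceil$; see [2] for exact steps. For gradient flow and gradient descent with short steps, Gupta, Balakrishnan and Ramdas [3] showed that the worst relative path length on quadratics has order $\sqrt{\min\{n,\log\kappa\}}$. In those methods every eigencomponent of the error decreases. CG steps can amplify components, and the trust region method restarts CG at every iteration.

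Let $N$ and $N^*$ be the numbers of iterations on $(P)$ with the CG path and with exact steps, at the same fixed radius. Put

$$\ell=\min\{n,\,1+\lfloor\log_2\kappa\rfloor\}.$$

We prove three results.

1. In the Euclidean norm, $N\le3N^*$ on every instance, and both counts have the order of an explicit sum over the spectrum (Theorem 3.2). For $r\ge1$ their worst case has order $\min\{r\sqrt\ell,r^2\}$ (Theorem 4.1).
2. The greatest squared relative length of a CG path is within 3 of $n\tanh\frac{\log\kappa}{2n}$ (Theorem 4.2). With arbitrary restarts it is still at most $8+\frac12\log\kappa$ (Theorem 3.1).
3. In the maximum norm, for $n\ge5$, $\kappa\ge2^{14}$ and $r\ge2$, the worst case of $N$ has order $r\sqrt{n\ell}$. This order is attained on a problem with $N^*\le5r$ (Theorem 4.3).

Our starting point is a polynomial argument of Nemirovskii [9] (see also [4]). Hucker and Reiß [6] extended it to points between CG iterates, and Hucker, Reiß and Stark [7] used it to compare a single CG path with gradient flow. We use their time parameter, up to a factor of two, and show that a comparison of this kind survives restarts.

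Section 2 states the algorithms. Section 3 proves the bounds that hold on every instance, and Section 4 constructs the worst cases. We write $\|\cdot\|$ for the trust region norm and $|\cdot|$ for the Euclidean norm. "Order" always means equality up to absolute constant factors, and $\log$ is the natural logarithm.

## 2. The Algorithms

Let $e=x^*-x\ne0$ be the current error. CG applied to $Bz=Be$ generates $z_0=0,z_1,\dots,z_m=e$. The *CG path* is the polygon through these points, and $f(x+z)$ decreases strictly along it. Define

$$d_j=B(e-z_j),\qquad E_j=(e-z_j)^TB(e-z_j),$$

and, for $j<m$,

$$y_j=\sum_{i\le j}\frac{d_i}{|d_i|^2},\qquad T_j=\sum_{i\le j}\frac1{|d_i|^2}.$$

We use the following classical facts [5]. The $d_j$ are mutually orthogonal, and

$$z_{j+1}-z_j=(E_j-E_{j+1})y_j,\qquad y_i^Ty_j=T_{\min\{i,j\}}.\tag{2.1}$$

Moreover $e-z_j=R_j(B)e$, where $R_j$ is a polynomial of degree $j$ with $R_j(0)=1$. Its zeros are simple and positive, and they strictly interlace those of $R_{j+1}$.

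**Algorithm 2.1 (CG path)**

*Data:* $x_0\ne x^*$, $\Delta>0$. Set $k=0$.

*Step 1.* If $e_k=x^*-x_k$ is zero, set $N=k$ and stop.

*Step 2.* Let $s_k$ be the last point of the CG path for $e_k$ with $\|s_k\|\le\Delta$.

*Step 3.* Set $x_{k+1}=x_k+s_k$, increase $k$ by one, and go to Step 1.

**Algorithm 2.2 (exact steps)**

Proceed in the same way, but let $s_k$ minimize $f(x_k+s)$ subject to $\|s\|\le\Delta$. Call the number of iterations $N^*$.

Put $r=\|e_0\|/\Delta$. A step of either algorithm that does not reach $x^*$ has $\|s_k\|=\Delta$. For Algorithm 2.1, (2.1) gives $s_k^Te_{k+1}\ge0$. Hence $|e_{k+1}|^2\le|e_k|^2-|s_k|^2$, and $N$ is finite. The same argument covers exact Euclidean steps, since a nonfinal one satisfies $s_k=\sigma Be_{k+1}$, where $1/\sigma>0$ is its Lagrange multiplier.

**Remark 2.1.** Apply the nonmonotone algorithm of [12] to $(P)$ with exact derivatives, exact minimization along the CG path, $\Delta^0=\bar\Delta=\Delta$, and a sufficiently small tolerance. Actual and predicted reductions agree, so every step is accepted. The update (2.12) of [12] keeps the radius at $\Delta$ until the final step. The iterates are therefore those of Algorithm 2.1, for every memory $M\ge0$.

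**Remark 2.2.** Half of the optimal decrease at every step does not by itself imply a bound of the form $CN^*$. Take the Euclidean norm, $\Delta=5$, $B=\mathrm{diag}(1,\varepsilon,\dots,\varepsilon^{n-1})$ and $e_0=3^{n-1}\mathbf i_1$, where the $\mathbf i_j$ are coordinate vectors. For $j=1,\dots,n-1$, repeat the step $3\mathbf i_j-4\mathbf i_{j+1}$ until the $j$-th error component vanishes. As $\varepsilon\to0$, the fraction of optimal decrease at each step tends to a limit of at least $3/5$. Yet the error grows to $4^{n-1}\mathbf i_n$, while $N^*=\lceil3^{n-1}/5\rceil$.

We shall also allow other rules for stopping CG. A *run* is a finite sequence of nonzero steps ending at $x^*$, in which each $s_k$ is some point of the CG path for $e_k$. Its *length* $L$ is the total Euclidean length of the arcs traversed, so $L\ge\sum|s_k|$. Any finite sequence of such steps can be completed to a run by one full step. Thus our upper bounds also cover residual stopping tests, restarted CG, and steepest descent with exact line search.

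## 3. Complexity Analysis

Write $e_0=\sum_\lambda u_\lambda$, with $u_\lambda$ in the eigenspace of $B$ for $\lambda$, and set

$$F(\tau)=\sum_\lambda\lambda|u_\lambda|^2\exp(-\lambda\tau).$$

Since $x\exp(-x)\le\min\{x,1/x\}$ for $x>0$,

$$\tau F(\tau)\le\sum_\lambda|u_\lambda|^2\min\{\lambda\tau,1/(\lambda\tau)\}.\tag{3.1}$$

On a CG path, assign the time $t_j=-R_j'(0)$ to the vertex $z_j$. Interpolate $z_j$, $E_j$ and $R_j$ linearly in time. By (2.1),

$$t_{j+1}-t_j=(E_j-E_{j+1})T_j,\qquad t_1=\frac{|d_0|^2}{d_0^TBd_0}\in\Big[\frac1{\lambda_{\max}},\frac1{\lambda_{\min}}\Big].\tag{3.2}$$

Along a run, add the times of successive steps, so that step $k$ occupies an interval $J_k=[\tau_k,\tau_{k+1})$. This defines the error $e(\tau)$ and the interpolated value $E(\tau)$. Set both to zero after the run ends. With $v=|e'|^2$ we have $L=\int_0^\infty\sqrt v\,d\tau$.

We begin with three lemmas.

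**Lemma 3.1.** *Every run has the following properties.*

(a) *On $J_k$, $v$ is a nonincreasing step function, and $|s_k|^2=2\int_{J_k}(\tau-\tau_k)v\,d\tau$.*

(b) *$E'=-v$ except at finitely many points, $E$ jumps only downward, and $E(\tau)\ge e(\tau)^TBe(\tau)$.*

(c) *$2\int_0^\infty E\,d\tau=|e_0|^2$, and $v\ge\lambda_{\min}E$.*

*Proof.* Consider one complete path. On its $j$-th segment, $z'=y_j/T_j$ and $v=1/T_j=-E'$. By (2.1), $z'(t)^Tz'(u)=v(\max\{t,u\})$. Integrating in both variables gives

$$|z(t)|^2=2\int_0^tuv(u)\,du,\qquad |e-z(t)|^2=2\int_t^{t_m}E(u)\,du.$$

The first identity proves (a). The second gives $|e_k|^2-|e_{k+1}|^2=2\int_{J_k}E$, which sums to the identity in (c).

Convexity gives $E\ge(e-z)^TB(e-z)$, with equality at the start of each step. This proves (b).

Finally, on segment $j$ we have $z'^T(e-z_j)=E_j$. Thus $E_j^2\le v|e-z_j|^2\le vE_j/\lambda_{\min}$, and $E\le E_j$ there. Q.E.D.

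**Lemma 3.2.** *For every run, $e(\tau)=Q_\tau(B)e_0$ with a polynomial $Q_\tau$ satisfying*

$$1-\lambda\tau\le Q_\tau(\lambda)\le1\qquad(0<\lambda\le1/\tau).\tag{3.3}$$

*Moreover,*

$$e(\tau)^TBe(\tau)\le E(\tau)\le F(\tau),\tag{3.4}$$

*and every nonnegative nondecreasing function $\psi$ satisfies*

$$\int_0^\infty\psi v\,d\tau\le\int_0^\infty\psi\,(-F')\,d\tau.\tag{3.5}$$

*Proof.* At a time $t>0$ on one path, the error polynomial is $R=(1-\beta)R_j+\beta R_{j+1}$ with $0<\beta\le1$. It has $j+1$ positive zeros $\xi_i$. Indeed, for $\beta<1$, interlacing gives a sign change between consecutive zeros of $R_{j+1}$ and another beyond the last one. Therefore

$$R(\lambda)=\prod_i(1-\lambda/\xi_i),\qquad\sum_i1/\xi_i=t.$$

The polynomial $Q_\tau$ is a product of such factors whose reciprocal zeros sum to at most $\tau$. This proves (3.3).

Let $\nu$ be the measure on the spectrum defined by $\int p\,d\nu=e^TBp(B)e$, where $e$ is the error at the start of the path. Orthogonality of the residuals gives $\int R_ip\,d\nu=E_i$ whenever $\deg p\le i$ and $p(0)=1$.

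Let $\xi$ be the least zero of $R$, and take $p=R/(1-\lambda/\xi)$, which has degree $j$. For $\lambda\ge\xi$ we have $Rp\le0$. For $0<\lambda<\xi$ we have $0\le p\le1$ and $0\le R\le\exp(-t\lambda)$. Hence

$$\int R^2d\nu\le E(t)=\int Rp\,d\nu\le\int_{\lambda<\xi}\exp(-t\lambda)\,d\nu.\tag{3.6}$$

For any nonnegative nonincreasing function $w$, it follows that

$$\int wR^2d\nu\le w(\xi)\int R^2d\nu+\int_{\lambda<\xi}(w-w(\xi))R^2d\nu\le\int w\exp(-t\lambda)\,d\nu.\tag{3.7}$$

If CG is restarted at time $t$, the new measure is $R^2\nu$. Let $\nu_k$ be the measure for $e_k$. For $\tau\in J_k$, apply (3.6) once and (3.7) repeatedly:

$$E(\tau)\le\int\exp(-(\tau-\tau_k)\lambda)\,d\nu_k\le\dots\le\int\exp(-\tau\lambda)\,d\nu_0=F(\tau).$$

This proves (3.4). Consequently $\int_\tau^\infty v\le E(\tau)\le\int_\tau^\infty(-F')$. The superlevel sets of $\psi$ are half-lines, so (3.5) follows. Q.E.D.

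The next lemma turns the exact steps into a weight for (3.5).

**Lemma 3.3.** *Let the trust region norm be Euclidean. There are nonnegative nondecreasing functions $\psi,\chi$ on $[0,\infty)$ such that*

$$\int_0^\infty\psi\,(-F')\,d\tau\le N^*\Delta^2,\qquad\chi\le N^*-1,\tag{3.8}$$

*and, for all $\tau\ge0$ and $u>0$,*

$$\frac2{u^2}\int_\tau^{\tau+u}\psi+\chi(\tau+u)-\chi(\tau)\ge1.\tag{3.9}$$

*Proof.* Put $K=N^*$. For $k<K$, the error after $k$ exact steps is

$$e_k^*=\Pi_k(B)e_0,\qquad\Pi_k(\lambda)=\prod_{i=1}^k(1+\sigma_i\lambda)^{-1},\tag{3.10}$$

where $\sigma_i|Be_i^*|=\Delta$. Since $|Be_i^*|$ decreases, $\sigma_1\le\dots\le\sigma_{K-1}$. Set $\sigma_K=\infty$.

*Construction.* Consider a Markov process passing through the states

$$A_1,\ C_1,\ A_2,\ C_2,\ \dots,\ A_{K-1},\ C_{K-1},\ A_K$$

in this order. For $k<K$, its holding times in $A_k$ and $C_k$ are independent and exponential with mean $\sigma_k$. The state $A_K$ is absorbing.

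For $k<K$, let $Y(\tau)=0$ in $A_k$ and $Y(\tau)=\sigma_k$ in $C_k$. In $A_K$, let $Y(\tau)$ be the time since absorption. Charge a toll of $2/3$ on leaving any $A_k$ and $1/3$ on leaving any $C_k$. Define $\psi(\tau)=\mathbb EY(\tau)$, and let $\chi(\tau)$ be the expected toll paid by time $\tau$. Then $\chi$ is nondecreasing and at most $K-1$.

*Proof of (3.8).* Let $\psi_k$ be the mean of $Y$ for a process started in $A_k$, so that $\psi=\psi_1$. The Laplace transforms satisfy

$$\hat\psi_K=\lambda^{-2},\qquad\hat\psi_k=\frac{\sigma_k^2+\hat\psi_{k+1}}{(1+\sigma_k\lambda)^2}.$$

Thus $\lambda^2\hat\psi=\sum_{k=1}^{K-1}(\sigma_k\lambda\Pi_k)^2+\Pi_{K-1}^2$. Multiply by $|u_\lambda|^2$ and sum over $\lambda$. This shows that $\int\psi(-F')$ is the sum of the squared lengths of the $K$ exact steps, which proves (3.8).

*Monotonicity of $\psi$.* Put $\omega_k(y)=\int_0^y\exp(-2t/\sigma_k)\,dt$. For $k<K$, its transform $\sigma_k/[\lambda(2+\sigma_k\lambda)]$ satisfies $\hat\omega_k=(\sigma_k^2+\hat\omega_k)/(1+\sigma_k\lambda)^2$. Hence $\psi_k-\omega_k$ is the convolution of $\psi_{k+1}-\omega_k$ with a probability density on $[0,\infty)$.

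Now $\psi_K=\omega_K$, and each $\omega_{k+1}-\omega_k$ is nonnegative and nondecreasing. By backward induction, so is each $\psi_k-\omega_k$. In particular, $\psi$ is nondecreasing.

*Proof of (3.9).* Condition on the history up to time $\tau$. It suffices to prove the inequality for a process started in each state. In $A_K$ it is immediate, because $Y(\tau+y)\ge y$. For $k<K$, put $x=u/\sigma_k$ and $p=1-\exp(-x)$.

Starting from $A_k$, the first term of (3.9) is at least

$$\frac2{u^2}\int_0^u\omega_k=\int_0^12(1-t)\exp(-2xt)\,dt\ge\exp(-2x/3),$$

by Jensen's inequality. The expected toll is at least

$$\tfrac23p+\tfrac13\big(p-x\exp(-x)\big)=1-(1+x/3)\exp(-x)\ge1-\exp(-2x/3).$$

The two bounds sum to one.

Starting from $C_k$, let $X$ be the first holding time. This stay and its toll contribute $2p/x^2+p/3$ in expectation. Given $X<u$, apply the inequality for $A_{k+1}$ with horizon $u-X$ and multiply it by $(u-X)^2/u^2\le1$. The remaining contribution is therefore at least $(u-X)^2/u^2$. Since

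$$\mathbb E(u-X)_+^2/u^2=1-2/x+2p/x^2,$$

the total is at least $1-2/x+p(4/x^2+1/3)$. This is at least one precisely when

$$\exp(x)(12-6x+x^2)\ge12+x^2.$$

That inequality follows from $\exp(x)\ge1+x+x^2/2$ and $x^3-4x^2+12>0$ for $x\ge0$. Q.E.D.

We can now bound the length of a run and the number of its steps.

**Theorem 3.1.** *Let $L_0=\int_0^\infty|B\exp(-\tau B)e_0|\,d\tau$ be the length of the gradient flow of $(P)$ from $x_0$. Every run satisfies*

$$L\le2L_0\le2\sqrt n\,|e_0|,\qquad L^2\le\big(8+\tfrac12\log\kappa\big)|e_0|^2.\tag{3.11}$$

*A single complete CG path satisfies*

$$L^2\le\Big(3+n\tanh\frac{\log\kappa}{2n}\Big)|e_0|^2.\tag{3.12}$$

*Proof.* The function $\varphi=\sqrt{-F'}$ is decreasing, and $\int\varphi=2L_0$. By the Cauchy–Schwarz inequality and (3.5),

$$L^2\le\int\varphi\int\frac v\varphi\le\Big(\int\varphi\Big)^2.$$

Also $L_0\le\sum|u_\lambda|\le\sqrt n\,|e_0|$.

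Put $a=1/\lambda_{\max}$ and $b=1/\lambda_{\min}$. For $\tau\le b$, Lemma 3.1 gives $E(\tau)\ge E(b)+\int_\tau^bv$. Therefore

$$|e_0|^2\ge\int_0^a2\tau v+\int_a^b2\tau v+2bE(b).\tag{3.13}$$

Before time $a$, every step is on its first segment, by (3.2). Hence (3.3) gives $(1-\tau/a)|Be_0|\le\sqrt v\le|Be_0|$, and so

$$\Big(\int_0^a\sqrt v\Big)^2\le6\int_0^a2\tau v.$$

On the middle interval,

$$\Big(\int_a^b\sqrt v\Big)^2\le\tfrac12\log\kappa\int_a^b2\tau v.$$

Lemma 3.1(c) gives $\sqrt v\le v\sqrt{b/E}$ while $E>0$. Thus

$$\Big(\int_b^\infty\sqrt v\Big)^2\le2\cdot2bE(b).\tag{3.14}$$

Combining these three bounds with (3.13) by the Cauchy–Schwarz inequality proves (3.11).

For a single path, divide $[0,b]$ at the vertex times instead. On a piece $[t,t']$ where $v$ is constant,

$$\Big(\int_t^{t'}\sqrt v\Big)^2=\frac{t'-t}{t'+t}\int_t^{t'}2\tau v.$$

The coefficient is 1 on the first piece. There are at most $n-1$ other pieces with $v>0$, and their coefficients are $\tanh(\frac12\log(t'/t))$. These pieces lie in $[a,b]$, so by concavity their coefficients sum to at most $n\tanh\frac{\log\kappa}{2n}$. Adding the coefficient 2 from (3.14) proves (3.12). Q.E.D.

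For each integer $i$, let $P_i$ be the spectral projector of $B$ for $(2^{-i-1},2^{-i}]$. Define

$$a_i=|P_ie_0|,\qquad h(x)=\min\{x,x^2\},\qquad H=\sum_ih(a_i/\Delta).$$

**Theorem 3.2.** *In the Euclidean norm, for every problem $(P)$, starting point $x_0\ne x^*$ and radius $\Delta$,*

$$\frac H{1728}\le N\le3N^*\le3+6H.\tag{3.15}$$

*In particular, $N$ and $N^*$ both have order $1+H$.*

*More generally, any run has at most $3N^*-1$ steps with $|s_k|\ge\Delta$. Any run with all $|s_k|\le\Delta$ has at least $H/1728$ steps.*

*Proof. Comparison with exact steps.* By Lemma 3.1(a), on $J_k$ we can write $v=\sum_jc_j\mathbf 1_{[\tau_k,\tau_k+b_j)}$ with $c_j\ge0$ and $0<b_j\le\tau_{k+1}-\tau_k$. Then $|s_k|^2=\sum_jc_jb_j^2$. Put $\chi_k=\chi(\tau_{k+1})-\chi(\tau_k)$. By (3.9),

$$2\int_{J_k}\psi v\ge|s_k|^2(1-\chi_k).$$

Every step with $|s_k|\ge\Delta$ therefore satisfies $1\le2\Delta^{-2}\int_{J_k}\psi v+\chi_k$. By (3.5) and (3.8), there are at most $2N^*+(N^*-1)$ such steps. Hence $N\le3N^*$.

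*Upper bound for $N^*$.* By (3.10), the $k$-th nonfinal exact step is $w_k(B)e_0$, where

$$w_k=\sigma_k\lambda\Pi_k=\Pi_{k-1}-\Pi_k.$$

For $\lambda>0$ we have $w_k\ge0$ and $\sum_kw_k\le1$. On the $i$-th spectral interval, $w_k(\lambda)\le2w_k(2^{-i-1})$.

Split this step orthogonally as $s_k'+s_k''$, where $s_k'$ contains the blocks with $a_i>\Delta$. Then

$$\sum_k|s_k'|\le2\sum_{a_i>\Delta}a_i,\qquad\sum_k|s_k''|^2\le\sum_{a_i\le\Delta}a_i^2.$$

Summing $\Delta^2\le\Delta|s_k'|+|s_k''|^2$ gives $N^*-1\le2H$.

*Lower bound.* Consider a run of $N$ steps with all $|s_k|\le\Delta$. Call $i$ a *peak* if $a_l\le2^{|l-i|/4}a_i$ for all $l$. For a given $l$, choose $i$ maximizing $2^{-|l-i|/4}a_i$. By the triangle inequality $i$ is a peak, and $a_l\le2^{-|l-i|/4}a_i$. Since $h(cx)\le ch(x)$ for $0\le c\le1$, and $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$,

$$H\le12\sum_{i\text{ peak}}h(a_i/\Delta).\tag{3.16}$$

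Fix a peak $i$ and put $j=i+18$. By (3.1) and $a_l^2\le2^9\,2^{|l-j|/2}a_i^2$,

$$2^jF(2^j)\le2\sum_l2^{-|l-j|}a_l^2\le12\cdot2^9a_i^2.$$

For $\tau\ge2^j$, (3.4) now gives $|P_ie(\tau)|^2\le2^{i+1}F(2^j)\le a_i^2/16$. For $\tau\le2^{i-2}$, (3.3) gives $|P_ie(\tau)|\ge3a_i/4$.

The steps whose time intervals overlap $W_i=[2^{i-2},2^{i+18}]$ therefore satisfy $\sum|P_is_k|\ge a_i/2$. Let $n_i$ of these intervals lie inside $W_i$. There are at most two others. So either $n_i\Delta\ge a_i/4$, or some step has $|P_is_k|\ge a_i/8$. In both cases,

$$h(a_i/\Delta)\le4n_i+64\Delta^{-2}\sum_k|P_is_k|^2.$$

Each $J_k$ lies in at most 20 of the $W_i$, and $\sum_i|P_is_k|^2\le\Delta^2$. The sum over all peaks is thus at most $144N$. With (3.16), this gives $H\le1728N$. Q.E.D.

## 4. Worst-Case Examples

In this section, worst cases are taken over all problems $(P)$ in $R^n$ with condition number at most $\kappa$. For iteration counts, $r$ is also fixed.

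**Problem 4.1. Geometric Spectrum**

$$B=\mathrm{diag}(1,2^{-1},\dots,2^{1-\ell},1,\dots,1),\qquad e_0=\frac{r\Delta}{\sqrt\ell}\sum_{j=1}^\ell\mathbf i_j.$$

**Theorem 4.1.** *In the Euclidean norm, for $r\ge1$, the worst cases of $N$ and $N^*$ both have order $\min\{r\sqrt\ell,r^2\}$.*

*Proof.* On any instance at most $2\ell$ of the $a_i$ are nonzero, so $H\le\min\{r\sqrt{2\ell},r^2\}$. Problem 4.1 has $H=\min\{r\sqrt\ell,r^2\}$. Apply Theorem 3.2. Q.E.D.

**Problem 4.2. A Long CG Path**

It is known that the residual norms and error norms of CG can be prescribed [8]. We choose them to make the path long while controlling the spectrum.

Let $m$ be an integer with $2\le m\le\sqrt\kappa/2$. Set

$$t_j=\Big(\frac{\sinh j\eta}{\sinh\eta}\Big)^2,\qquad0\le j\le m,$$

where $\eta\ge0$ is chosen so that $t_m=\kappa/4$. For $\eta=0$ this means $t_j=j^2$. Put $T_{-1}=0$, and number the coordinates of $R^m$ from zero. For $0\le j<m$, define

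$$T_j=(t_j+t_{j+1})^2,\qquad w_j=\frac{t_{j+1}-t_j}{T_j},\qquad y_j=\sum_{i\le j}\sqrt{T_i-T_{i-1}}\;\mathbf i_i.$$

The problem is given by

$$B^{-1}=\sum_jw_jy_jy_j^T,\qquad e_0=\sum_jw_jy_j.$$

**Theorem 4.2.** *Let $S(n,\kappa)$ be the supremum of $L^2/|e_0|^2$ over single complete CG paths. For all $n\ge1$ and $\kappa\ge1$,*

$$\Big|S(n,\kappa)-n\tanh\frac{\log\kappa}{2n}\Big|\le3.$$

*Proof.* The upper bound is (3.12). For the lower bound, put $c=\frac12\log\kappa$ and $\Phi(m,c)=m\tanh(c/m)$. Both partial derivatives of $\Phi$ lie in $[0,1]$. Since $S\ge1$, we may assume $\Phi(n,c)>4$, so that $n>4$ and $c>4$. Take Problem 4.2 with $m=\min\{n,\lfloor\sqrt\kappa/2\rfloor\}$. If $m<n$, embed it in $R^n$ by repeating an eigenvalue.

*The path.* Put $d_j=\mathbf i_j/\sqrt{T_j-T_{j-1}}$ for $j<m$, $d_m=0$, and $z_j=\sum_{i<j}w_iy_i$. The product $y_i^Td_j$ is 1 for $i\ge j$ and 0 otherwise. Hence $B(e_0-z_j)=d_j$. By induction, $d_0,\dots,d_{j-1}$ span the $j$-th Krylov space. This space contains $z_j$ and is orthogonal to $d_j$, so the $z_j$ are the CG iterates.

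*The condition number.* First, $\operatorname{tr}B^{-1}=\sum w_jT_j=\kappa/4$. Next, the vectors $d_j-d_{j+1}$ form the basis dual to the $y_j$, so

$$x^TBx=\sum_j\frac{(x^Td_j-x^Td_{j+1})^2}{w_j}.\tag{4.1}$$

Put $\delta_j=t_{j+1}-t_j$. Convexity of $\sinh$ gives $\sqrt{t_{j+1}}-\sqrt{t_j}\ge1$, so $\delta_j^2\ge\sqrt{T_j}$. Both $T_j-T_{j-1}$ and, when defined, $T_{j+1}-T_j$ are at least

$$\delta_j\sqrt{T_j}\ge T_j/\delta_j=1/w_j.$$

Thus $|d_j|^2\le w_j$ and $|d_{j+1}|^2\le w_j$. Now (4.1) gives $\lambda_{\max}\le4$, and the condition number is at most $\kappa$.

*The length.* Since $|y_j|^2=T_j$, we have $L=\sum_j\delta_j/\sqrt{T_j}$. By Lemma 3.1(a), $|e_0|^2=\sum_j(t_{j+1}^2-t_j^2)/T_j$, which is the same sum. Hence

$$\frac{L^2}{|e_0|^2}=1+\sum_{j=1}^{m-1}\tanh b_j,\qquad b_j=\tfrac12\log\frac{t_{j+1}}{t_j}.$$

Here $\sum b_j=c-\log2$ and $0\le b_j-\eta\le\log(1+1/j)$. The squared deviations of the $b_j$ from their mean therefore sum to at most $\sum j^{-2}<2$. Expanding about the mean and using $|\tanh''|\le1$ gives

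$$L^2/|e_0|^2\ge\Phi(m-1,c-\log2)\ge\Phi(m,c)-2.$$

If $m=n$, we are done. Otherwise $m\ge\exp(c)/3$, and $\Phi(n,c)-\Phi(m,c)\le c^3/(3m^2)<1$. Q.E.D.

**Remark 4.1.** Letting $n\to\infty$ shows that the bound $8+\frac12\log\kappa$ in (3.11) is optimal up to its additive constant.

**Problem 4.3. A Slow Problem in the Maximum Norm**

Let $\Lambda=2^{14}$, $n\ge5$, $\kappa\ge\Lambda$ and $r\ge2$. Put

$$p=\min\Big\{\Big\lfloor\frac n5\Big\rfloor,\Big\lfloor\frac{1+\log_\Lambda\kappa}2\Big\rfloor\Big\},\qquad q=\Big\lfloor\frac np\Big\rfloor-1.$$

Then $p\ge\ell/56$, $q\ge4$ and $pq\ge3n/5$.

Choose $p$ disjoint groups of $q+1$ coordinates, indexed by $j=0,\dots,p-1$. In group $j$, let $\mathbf a_j$ have entries $q^{-1/2}$ in the first $q$ coordinates and zero elsewhere. Let $\mathbf b_j$ be the remaining coordinate vector of the group.

With $\lambda_l=\Lambda^{-l}$, let $B$ have eigenvalue $\lambda_{2j}$ on $\mathbf a_j+\mathbf b_j$, eigenvalue $\lambda_{2j+1}$ on $\mathbf a_j-\mathbf b_j$, and eigenvalue 1 on the orthogonal complement of these vectors. Set

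$$e_0=r\Delta\sqrt q\sum_j\mathbf a_j.$$

Then $\|e_0\|_\infty=r\Delta$, and the condition number is $\Lambda^{2p-1}\le\kappa$.

**Theorem 4.3.** *Use the maximum norm, and let $n\ge5$, $\kappa\ge2^{14}$ and $r\ge2$. Every instance has $N\le1+3r\sqrt{n\ell}$. Problem 4.3 has*

$$N\ge\frac{r\sqrt{n\ell}}{80},\qquad N^*\le5r.$$

*The lower bound holds for every run with all $\|s_k\|_\infty\le\Delta$. The worst ratio $N/N^*$ has order $\sqrt{n\ell}$.*

*Proof.* By (3.11), $(N-1)\Delta\le L\le3\sqrt\ell\,|e_0|\le3r\Delta\sqrt{n\ell}$.

Consider such a run on Problem 4.3. The $2p$ nonzero eigencomponents of $e_0$ have a common length $a$. By (3.1), $\tau F(\tau)\le4a^2$, so (3.4) gives $Q_\tau(\lambda_l)^2\le4/(\lambda_l\tau)$. Put $\theta_l=\Lambda^l/16$. Together with (3.3), we obtain

$$|Q_\tau(\lambda_l)-1|\le\tfrac1{16}\quad(\tau\le\theta_l),\qquad|Q_\tau(\lambda_l)|\le\tfrac1{16}\quad(\tau\ge\theta_{l+1}).\tag{4.2}$$

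Write the error in group $j$ as $r\Delta\sqrt q\,(\alpha\mathbf a_j+\beta\mathbf b_j)$. Then

$$\alpha+\beta=Q_\tau(\lambda_{2j}),\qquad\alpha-\beta=Q_\tau(\lambda_{2j+1}).$$

One step changes $\alpha$ by at most $1/r$ and $\beta$ by at most $1/(r\sqrt q)$.

Since $\alpha$ goes from 1 to 0 and $r\ge2$, some iterate has $1/4\le\alpha\le3/4$. By (4.2), at every time either $|\alpha-\beta-1|\le1/16$ or $|\alpha+\beta|\le1/16$. That iterate therefore has $|\beta|\ge3/16$. Initially $\beta=0$, so at least $r\sqrt q/8$ iterates have $|\beta|>1/16$.

By (4.2), all these iterates occur at times in $(\theta_{2j},\theta_{2j+2})$. These intervals are disjoint for different groups. Consequently

$$N\ge\frac{rp\sqrt q}8\ge\frac r8\sqrt{\frac\ell{56}\cdot\frac{3n}5}\ge\frac{r\sqrt{n\ell}}{80}.$$

For exact steps, the subproblem separates over the groups. By uniqueness and permutation symmetry, its solution in group $j$ stays in the span of $\mathbf a_j$ and $\mathbf b_j$. The objective there is proportional to

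$$(\alpha+c\beta)^2+(1-c^2)\beta^2,\qquad c=\frac{\Lambda-1}{\Lambda+1}.$$

A step changes $\beta$ by at most $1/(2r)$. Given that change, the exact step chooses $\alpha$ to minimize $|\alpha+c\beta|$. This quantity therefore falls by at least $1/(2r)$ or becomes zero, and it vanishes within $\lceil2r\rceil$ steps.

From then on it can be kept at zero for any feasible change of $\beta$. Each further step thus reduces $|\beta|$ as much as the box allows, and at most $\lceil2r\rceil$ more steps are needed. Hence $N^*\le4r+2\le5r$. Since $N^*\ge r$ on every instance, the claim about the ratio follows. Q.E.D.

**Remark 4.2.** Assumption A2 of [12] requires the norm to increase along the path. It is asserted there for the CG path, although the norm is arbitrary, and the assertion fails in the maximum norm. In Problem 4.3, the first CG path passes through $\alpha=1/2$, where $|\beta|\ge7/16$. For $q\ge6$, that point has a larger maximum norm than the endpoint. Theorem 4.3 applies whether the step is taken at the first exit from the box or at the last point inside it.

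## 5. Concluding Remarks

On strictly convex quadratics with a fixed Euclidean radius, the CG path and exact steps need the same number of iterations up to absolute constant factors, instance by instance. With a box-shaped region, the CG path can be slower by a factor of order $n$. These lower bounds do not depend on the nonmonotone memory, and they apply to every class of objectives containing these quadratics.

The upper bounds are proved only for quadratics in exact arithmetic, and they count outer iterations. We do not claim that the constants in (3.15) are optimal. In particular, the best constant in $N\le3N^*$ remains to be found.
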